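# Opposing opinion dynamics on random signed graphs: an error bound uniform in time and size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the opposing (Altafini) opinion dynamics on an undirected random signed graph with the dynamics on the expected graph. The edges are independent and have arbitrary prescribed probabilities and signs. For initial opinions in $[-1,1]$, we prove that the mean squared difference between the two solutions, maximized over all times, has expectation at most $C\rho$. Here $C$ is universal and $\rho$, an effective resistance, is the largest diagonal entry of the pseudoinverse of the expected Laplacian. The bound involves neither the number $n$ of individuals, nor a time horizon, nor a spectral gap, and its order in $\rho$ is optimal. For graphons with absolute degree bounded away from zero and stochastic latent variables, it yields convergence in probability on the whole time axis whenever the average degree diverges. We also treat odd, increasing, bi-Lipschitz interactions, with an additional error of order $e^{-c/\rho}\sqrt{\log n}$.

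**Index Terms.** Opinion dynamics; signed graphs; graphons; sparse random graphs; effective resistance

## I. Introduction

Models of large social networks often specify only the probability of each tie. Opinions are then predicted on a deterministic surrogate, such as the expected graph or a graphon. The main questions about opinions, such as agreement and polarization, concern long times. It is therefore important to know whether the surrogate stays accurate for the entire evolution.

Prisant, Garin and Frasca [1] justified the graphon surrogate for the opposing and the repelling models of antagonistic interactions [2], [3]. Their theorem concerns a fixed graphon, a bounded time interval, and average degrees much larger than $\log n$. Their error estimate grows exponentially with the horizon. In their simulations of the opposing model, however, the error rises and then falls.

In this paper we bound the error of the opposing model for all times, on every undirected network with independent edges and prescribed signs. Let $u$ and $\bar u$ be the opinions on the random graph and on its expectation, both started from $g$. Let $L$ be the expected Laplacian. Our main result, Theorem 2, implies
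$$
\mathrm E\,\sup_{t\ge0}\ \frac1n\sum_{i=1}^n\big(u_i(t)-\bar u_i(t)\big)^2\le C\rho\,\|g\|_\infty^2,\qquad \rho=\max_i\,(L^\dagger)_{ii}, \tag{1}
$$
with a universal constant $C$. The bound is informative even when the random graph is disconnected and the expected graph has arbitrarily slow modes.

The key step is Theorem 1. For small $\rho$, it reroutes the sampling error of any fixed flow through the edges that are actually present, up to an exponentially small remainder. Theorem 3 applies it to bi-Lipschitz nonlinear interactions, where a weak dependence on $n$ remains. Theorem 4 specializes (1) to graphons whose absolute degree is bounded below.

*Related work.* Mean-field limits on sparse random graphs are known on bounded intervals [1], [4], [5]. Long-time results cover dissipative particle systems [6], opinions driven by external signals [7], and equilibria of nonlinear opinion models [8]. For arbitrary edge probabilities, the standard tool is matrix concentration [9], [10], which loses a factor $\log n$. Percolation theory offers size-independent results on connectivity [11], [12] and, for transitive graphs, on transience [13], [14]. Section VI compares these results with ours.

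*Outline.* Section II defines the models. Section III studies flows on sampled graphs, and Section IV derives the error bounds. Section V treats graphons. A discussion, examples and conclusions follow in Sections VI–VIII.

## II. Opinion dynamics on sampled and expected graphs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\delta_i$ for the coordinate vectors. The letters $c,C$ denote positive universal constants that may change between occurrences.

### A. Sampled signed graphs

**Definition 1 (Sampled graph).** Let $P\neq0$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[-1,1]$. Let $\mathcal E$ be the set of pairs $f=\{i,j\}$, $i<j$, with $P_{ij}\ne0$, and put
$$p_f=|P_{ij}|,\qquad b_f=\delta_i-\operatorname{sign}(P_{ij})\,\delta_j .$$
The sampled graph $G\subseteq\mathcal E$ contains each $f$ independently with probability $p_f$. We denote by $\eta_f$ the indicator of $f\in G$. □

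The graphs of [1] correspond to $P_{ij}=\varepsilon_nW(X_i,X_j)$, conditionally on the latent variables $X_i$. For $F\subseteq\mathcal E$ we set
$$p(F)=\sum_{f\in F}p_f,\qquad L_F=\sum_{f\in F}b_fb_f^\top,\qquad L=\mathrm EL_G=\sum_fp_fb_fb_f^\top .$$

### B. Opposing dynamics

The opposing dynamics on the sampled and on the expected graph are
$$\dot u=-L_Gu,\qquad \dot{\bar u}=-L\bar u,\qquad u(0)=\bar u(0)=g, \tag{2}$$
where $g\in\mathbb R^n$ is deterministic. A common speed parameter would not affect a supremum over all times, so we omit it until Section V. Both matrices are symmetric and diagonally dominant with non-negative diagonal. Hence both semigroups are contractions in the three norms above.

### C. Resistance and grounded networks

Define $\rho$ as in (1). If the network is connected and all signs are positive, its largest pairwise effective resistance lies between $\rho$ and $4\rho$. We use Thomson's principle: for $h$ in the range of $L$,
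$$h^\top L^\dagger h=\min\Big\{\sum_f a_f^2/p_f:\ \sum_fa_fb_f=h\Big\}, \tag{3}$$
and the minimizer is linear in $h$.

Call a vector *elementary* if it has one or two nonzero entries, each equal to $\pm1$.

**Remark 1 (Clusters).** The orthogonal complement of a family of elementary vectors has a basis of $\{0,\pm1\}$-vectors $\sigma_K$ with disjoint supports $K$. We call these supports *clusters*. To see this, start from the coordinate vectors and impose orthogonality to one elementary vector $b$ at a time. At most two basis vectors are not orthogonal to $b$. If there is one, it is removed. If there are two, they are replaced by their sum or difference, so their clusters merge. □

**Definition 2 (Grounded network).** A grounded network with parameter $R$ is a finite family of elementary vectors $b_f\in\mathbb R^m$ and weights $p_f\in(0,1]$ such that $L=\sum_fp_fb_fb_f^\top$ is invertible and $\max_i(L^{-1})_{ii}\le R$. □

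In a grounded network, Cauchy–Schwarz gives, for every elementary $b$ and every $v$,
$$b^\top L^{-1}b\le4R,\qquad \|v\|_\infty^2\le R\,v^\top Lv. \tag{4}$$

**Remark 2 (Grounding).** In Definition 1, describe $\ker L$ by Remark 1 and delete one coordinate from each cluster. This deletion restricts to an isomorphism $J$ from the range of $L$ onto some $\mathbb R^m$. The vectors $Jb_f$ and $J^{-1}\delta_i$ are elementary. By (3), the family $(Jb_f,p_f)$ is a grounded network with parameter $4\rho$. Moreover, $\|J^{-1}h\|_1\le2\|h\|_1$. □

## III. Flows on sampled graphs

In Subsections A–C we work in a grounded network whose parameter $R$ is below a sufficiently small universal constant. A *basis* is a set of edges whose vectors form a basis of $\mathbb R^m$; for positive signs this is a spanning tree of the grounded graph. We write $\mathrm{Poi}(\lambda)$ for a multiset of edges with independent Poisson multiplicities of means $\lambda_f$, and call its elements *points*. For a multiset $Y$, the matrix $L_Y$ counts each edge once.

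Subsection A shows that adding any fixed basis to a sample makes its expected resistances small. Subsections B and C extract such a basis from the sample itself, except for edges on which no circulation passes. Subsection D combines the two facts.

### A. Sampled graphs with an added basis

We first bound the effect of deleting edges on a determinant. The idea that bounded resistances make such a deletion at most exponentially costly comes from the cutset estimates of [11].

**Lemma 1.** Let $T$ be a basis, $M=L_T+L$, and $M_F=M-\sum_{f\in F}p_fb_fb_f^\top$. For every $F\subseteq\mathcal E$,
$$\log\frac{\det M}{\det M_F}\le56\sqrt R\;p(F).$$

*Proof.* Write $\|h\|_F^2=h^\top M_F^{-1}h$. Choose a maximal set $S$ of coordinates such that every elementary $b$ supported in $S$ has $\|b\|_F^2\ge4R$. By maximality, each $\delta_j$ with $j\notin S$ is within distance $2\sqrt R$ of some $\pi\delta_j\in\{0\}\cup\{\pm\delta_i:i\in S\}$. Set $\pi\delta_i=\delta_i$ for $i\in S$ and extend $\pi$ linearly. Then $\|b-\pi b\|_F\le4\sqrt R$ for every elementary $b$.

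Let primes denote restriction to the coordinates outside $S$. The quantity $b'^\top(M_F')^{-1}b'$ is the squared $\|\cdot\|_F$-distance from $b$ to the vectors supported in $S$, so it is at most $16R$. By concavity of $\log\det$,
$$\log(\det M'/\det M_F')\le16R\,p(F).$$
This concludes the proof if $S$ is empty. Otherwise let $N=|S|$, and let $\Sigma,\Sigma_F$ be the Schur complements of $M,M_F$ onto $S$. It remains to bound $\det\Sigma/\det\Sigma_F$. Recall that $\Sigma_F^{-1}=(M_F^{-1})_{SS}$.

For $i\in S$, let $v_i$ minimize $v^\top M_Fv$ among vectors equal to $\delta_i$ on $S$. Truncating entries to $[-1,1]$ does not increase this quadratic form. Hence $v=\sum_is_iv_i$ satisfies $\|v\|_\infty\le1$ for every sign vector $s$, and so $\sum_i|v_i(x)|\le1$ at every coordinate $x$. Diagonal dominance of $M_F$ also gives $s_i(\Sigma_Fs)_i=s_i(M_Fv)_i\ge0$.

Thus $\Sigma_F$ is diagonally dominant, and can be written as $\sum_ba_bbb^\top$ with $a_b\ge0$ and $b$ elementary, supported in $S$. Consequently,
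$$N=\operatorname{tr}(\Sigma_F\Sigma_F^{-1})=\sum_ba_b\|b\|_F^2\ge2R\operatorname{tr}\Sigma_F .$$
Using (4) and $\sum_i(b_f^\top v_i)^2\le4$, we obtain
$$\frac NR\le\sum_iv_i^\top Mv_i\le\operatorname{tr}\Sigma_F+4p(F)\le\frac N{2R}+4p(F).$$
It follows that $N\le8Rp(F)$ and $\operatorname{tr}\Sigma\le\sum_iv_i^\top Mv_i\le8p(F)$. In particular, $\det\Sigma\le(8p(F)/N)^N$.

The integer vectors $\pi b_e$, $e\in T$, span $\mathbb R^S$ and satisfy $\|\pi b_e\|_F\le1+4\sqrt R\le5$. The Gram determinant of $N$ independent ones is a positive integer times $\det\Sigma_F^{-1}$. Hadamard's inequality therefore gives $\det\Sigma_F^{-1}\le25^N$. Since $\log x\le\sqrt x$,
$$\log\frac{\det\Sigma}{\det\Sigma_F}\le N\log\frac{200\,p(F)}N\le\sqrt{200Np(F)}\le40\sqrt R\,p(F).\qquad\blacksquare$$

The next lemma turns this estimate into stochastic domination. Its proof combines pipage rounding [15] with the sequential comparison used for determinantal processes in [16].

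**Lemma 2.** Let $X$ be a random subset of $\mathcal E$ and let $\lambda\in[0,\infty)^{\mathcal E}$. Suppose that, for all $F\subseteq\mathcal E$ and $f\notin F$,
$$\Pr(X\cap F=\emptyset)\ge e^{-\lambda(F)},\qquad \Pr(f\in X\mid X\cap F)\le\Pr(f\in X\mid X\cap F=\emptyset)\ \text{ a.s.}$$
Then $X$ is stochastically dominated by the support of $\mathrm{Poi}(\lambda)$.

*Proof.* By the second assumption, $h(F)=-\log\Pr(X\cap F=\emptyset)$ is supermodular. Call $\mu$ feasible if $\mu(F)\ge h(F)$ for all $F$, and call $F$ tight if equality holds. Feasible vectors are non-negative, and their tight sets are closed under union and intersection.

Fix an increasing function $\Phi$, and let $\Psi(\mu)$ be its expectation on the support of $\mathrm{Poi}(\mu)$. Then $\Psi$ is increasing. As a function of two coordinates it has the form
$$a_0-a_1e^{-\mu_f}-a_2e^{-\mu_{f'}}+a_3e^{-\mu_f-\mu_{f'}},\qquad a_1,a_2\ge0 .$$
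It is therefore concave when $\mu_f+\mu_{f'}$ is held fixed.

Among feasible $\mu$ with $\Psi(\mu)\le\Psi(\lambda)$, choose one with the most tight sets. Every $f$ belongs to a tight set, since otherwise we could decrease $\mu_f$. Any two edges $f,f'$ are separated by a tight set. Otherwise, moving with $\mu_f+\mu_{f'}$ fixed to a suitable end of the feasible segment would keep all tight sets and create a new one, without increasing $\Psi$.

Hence there is an ordering $f_1,f_2,\dots$ of $\mathcal E$ whose initial segments are all tight. This means
$$1-e^{-\mu_{f_i}}=\Pr(f_i\in X\mid f_1,\dots,f_{i-1}\notin X).$$
Revealing $X$ in this order and using the second assumption gives $\mathrm E\Phi(X)\le\Psi(\mu)\le\Psi(\lambda)$. ∎

We now tilt the sample by a determinant, as in volume sampling [17].

**Proposition 1.** For every fixed basis $T$ and $Y\sim\mathrm{Poi}(p)$,
$$\mathrm E\,(L_T+L_Y)^{-1}\preceq3L^{-1}.$$

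*Proof.* Let $H$ contain each edge independently with probability $q_f=p_f/3$, and put $M=L_T+L/3$. The determinant and the adjugate of $L_T+L_H$ are affine in each edge indicator, so their expectations are $\det M$ and $\operatorname{adj}M$. Let $\tilde H$ have density $\det(L_T+L_H)/\det M$ with respect to the law of $H$. Then
$$\mathrm E(L_T+L_{\tilde H})^{-1}=M^{-1}\preceq3L^{-1}.$$

By Cauchy–Binet, $\det(L_T+\sum_fx_fb_fb_f^\top)=\sum_Fd_F\prod_{f\in F}x_f$ with $d_F\ge0$. Thus $\tilde H$ has the law of $X\cup H$, where $X$ is independent of $H$ and $\Pr(X=F)\propto d_F\prod_{f\in F}q_f$.

We have $\Pr(f\in X)=q_fb_f^\top M^{-1}b_f$, which decreases in the other weights. Conditioning on the absence of edges sets their weights to zero, and conditioning on their presence sends their weights to infinity. Hence the second assumption of Lemma 2 holds. Lemma 1, applied with the weights $q$, gives
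$$\Pr(X\cap F=\emptyset)=\det M_F/\det M\ge e^{-p(F)/2}.$$
So $X$ is dominated by the support of $\mathrm{Poi}(p/2)$. The same holds for $H$, because $p_f/3\le1-e^{-p_f/2}$. Therefore the support of $Y$ dominates $\tilde H$, and the claim follows by monotonicity. ∎

### B. A contraction schedule

We build a basis one edge, or *pick*, at a time, in the spirit of Borůvka's algorithm and of random contraction [18]. The picks made so far determine clusters as in Remark 1, starting from singletons born at time zero. When two clusters merge, they disappear and become the *children* of the new one.

For a subset $S$ of a cluster $K$, let $\sigma_S$ equal $\sigma_K$ on $S$ and zero elsewhere. Along nested clusters we choose the signs consistently. Define
$$\kappa(S)=\sigma_S^\top L\sigma_S,\qquad \Pi_K=\{f:b_f^\top\sigma_K\ne0\},\qquad w_K=p(\Pi_K),$$
$$s_K=\min\{\kappa(K\setminus K'):\ K'=\emptyset\text{ or }K'\subsetneq K\text{ is an earlier cluster}\}.$$
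By (4),
$$1/R\le s_K\le\kappa(K)\le4w_K. \tag{5}$$

A cluster $K$ that survives for a time $1/s_K$ after its birth is *served*: we pick an edge of $\Pi_K$, and $K$ merges or is removed. Ties are handled one at a time, by a fixed rule. After $m$ picks we have a basis. The following two lemmas hold for every possible sequence of picks.

**Lemma 3.** Every cluster disappears by time $21R$. In particular, for every coordinate $x$,
$$\sum_{K\ni x,\ K\text{ served}}1/s_K\le21R.$$

*Proof.* Inspecting each edge shows that, for $S\subseteq S'\subseteq K$,
$$0\le\sigma_{S'}^\top L\sigma_S\le2\kappa(S). \tag{6}$$
Start from a cluster that disappears at time $t$, and descend through children to a singleton $\{x\}$. The lifetimes along any such descent add up to $t$. We choose the descent while building a vector $v$, initially zero. The *load* of a subset $S$ of the current cluster is $v^\top L\sigma_S$. Loads are additive, and they will be non-negative by (6).

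At the current cluster $K$, let $y$ be its lifetime and let $S=K\setminus K'$ attain $s_K$. Then $y\kappa(S)\le1$, and $S$ contains a child of $K$ unless $K$ is a singleton.

- If $S$ has load at most 3, *accept*: add $y\sigma_S$ to $v$ and move to a child contained in $S$.
- Otherwise *reject*: move to the child with the smaller load.

At the singleton we accept or reject in the same way and stop.

The load of the current cluster never exceeds 4, and it is at most 2 after a rejection. An acceptance increases $v^\top Lv$ by at most $6y+y^2\kappa(S)\le7y$. If $a$ is the sum of the accepted lifetimes, then $|v(x)|=a$. So (4) gives $a^2\le7Ra$.

Consider a rejection, and let $a'$ be the sum of the lifetimes accepted since the previous rejection, or since the start. These acceptances contributed more than 1 to the load of $S$. By (6), $2a'\kappa(S)>1$, so the rejected lifetime is less than $2a'$. Summing, $t\le3a\le21R$. ∎

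Call an edge *live* if its vector is not in the span of the picks made so far. A served cluster $K$ is *open* as long as the edges of $\Pi_K$ that are not live have total weight less than $s_K/16$. Afterwards it is *closed*.

**Lemma 4.** At every stage and for every coordinate $x$,
$$\sum_{K\ni x,\ K\text{ open}}w_K^{-3/4}\le CR^{3/4}.$$

*Proof.* List these clusters as $K_1\subsetneq\dots\subsetneq K_r$. Put $K_0=\emptyset$, $s_0=0$ and $s_i=s_{K_i}$.

A live edge satisfies $|b_f^\top\sigma_S|=|\operatorname{supp}b_f\cap S|$ for all $S\subseteq K_r$. Indeed, a cancellation would make $b_f$ orthogonal to all cluster vectors at the time when $K_r$ existed, so $f$ would not be live. Let
$$a_i=\sum_{f\text{ live}}p_f\,|\operatorname{supp}b_f\cap K_i|\le2w_{K_i}.$$
Any other edge that contributes to $\kappa(K_i\setminus K_{i-1})$ lies in $\Pi_{K_i}\cup\Pi_{K_{i-1}}$ and contributes at most $4p_f$. By openness,
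$$s_i\le\kappa(K_i\setminus K_{i-1})\le2(a_i-a_{i-1})+(s_i+s_{i-1})/4 .$$
Summing gives $q_i:=s_1+\dots+s_i\le4a_i\le8w_{K_i}$. By Cauchy–Schwarz and Lemma 3,
$$\sum_iq_i^{-3/4}\le\Big(\sum_i\frac1{s_i}\Big)^{1/2}\Big(\sum_i\frac{s_i}{q_i^{3/2}}\Big)^{1/2}\le(21R)^{1/2}\big(3s_1^{-1/2}\big)^{1/2}.$$
The claim follows from (5). ∎

### C. Extracting the basis from the sample

We need a known comparison for mixed Poisson variables [19], whose short proof we recall.

**Lemma 5.** Let $\nu$ be a probability vector on $\mathcal E$. Suppose that $Z\sim\mathrm{Poi}(\Theta\nu)$ given a random variable $\Theta\ge0$. By randomly discarding points of $Z$, one can obtain a multiset with law $\mathrm{Poi}(\lambda\nu)$, where $\lambda=-\log\mathrm Ee^{-\Theta}$.

*Proof.* As a function of $q=e^{-\Theta}$, the conditional probability of at most $j$ points has derivative $(-\log q)^j/j!$, so it is concave. By Jensen's inequality, the number of points dominates a Poisson variable of mean $\lambda$. Given their number, the points are independent with law $\nu$. ∎

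**Proposition 2.** Let $Z_0\sim\mathrm{Poi}(p)$. On an enlarged probability space there are a random basis $T$ and a multiset $Y\subseteq Z_0$ such that:

1. $Y\sim\mathrm{Poi}(p/2)$, and $Y$ is independent of $T$;
2. for each $f\in Y$, the vector $b_f$ lies in the span of $\{b_e:e\in T,\ e\in Z_0\}$.

*Proof.* We run the schedule, giving the pick of $K$ the law $\nu_K=p|_{\Pi_K}/w_K$. We also maintain a multiset $Z$, initially $Z_0$, from which points are only ever removed.

*Step 1: the invariant.* Put $D_K=w_K^{1/4}$ and $\bar\zeta_K=D_K+3\log w_K$. By (5), $w_K$ is large, so $\bar\zeta_K\le2D_K$. Let $\zeta_K$ be distributed as a unit exponential variable that is replaced by $\bar\zeta_K$ whenever it exceeds $D_K$. We maintain two properties.

- Given the sequence of picks, the variables $\zeta_K$ of the open clusters are independent, with these laws.
- Given the picks and these variables, $Z\sim\mathrm{Poi}(\Lambda)$, where
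$$\Lambda_f=p_f\Big(1-\sum_{K\text{ served}:\ f\in\Pi_K}\gamma_{K,f}\Big).$$

The *charge* $\gamma_{K,f}$ equals $\zeta_K/w_K$ while $K$ is open. When $K$ closes, the charge becomes a function of the picks. It will be at most $C/s_K$ if $f$ is live at that moment, and equal to $\bar\zeta_K/w_K$ otherwise.

The charges of the form $C/s_K$ on one edge total at most $CR$, by Lemma 3. The other charges on a live edge come from clusters that are open or being served. Once an edge is no longer live, it receives no new charge, and its other charges come from clusters that were open or being served when it entered the span. Each such cluster contains one of the at most two coordinates of the edge. By Lemma 4 and (5), the total charge is at most $CR+CR^{3/4}\le1/2$. This remains true with every $\zeta_K$, including that of the cluster being served, replaced by $\bar\zeta_K$.

*Step 2: serving a cluster.* Condition on the picks and on the variables of the open clusters, and drop the index $K$. Split off from $Z$ an independent part $\mathrm{Poi}(D\nu)$, and give its points uniform labels in $[0,D]$. If this part is nonempty, pick and remove its first point, and let $\zeta$ be its label. The pick has law $\nu$, independently of $\zeta$. Given both, what remains is $\mathrm{Poi}(\Lambda-\zeta\nu)$.

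If this part is empty, set $\zeta=\bar\zeta$. The remaining intensity $\Lambda'=\Lambda-D\nu$ lies between $p/2$ and $p$. Put
$$\nu_1=\Lambda'|_\Pi/\Lambda'(\Pi),\qquad\nu_2=2\nu-\nu_1,\qquad k=\Lambda'(\Pi)-3 .$$
Then $\nu/2\le\nu_1\le2\nu$, so $\nu_2$ is a probability vector with $\nu_2\le3\nu_1$. Split the points in $\Pi$ into independent parts $\mathrm{Poi}(3\nu_1)$ and $\mathrm{Poi}(k\nu_1)$. Remove the first part from $Z$ and thin it to $\mathrm{Poi}((\log2)\nu_2)$.

- With probability $1/2$ the thinned part is nonempty. Pick one of its points uniformly. This pick has law $\nu_2$.
- Otherwise, pick and remove a uniform point of the part $\mathrm{Poi}(k\nu_1)$. If that part is empty too, draw the pick from $\nu_1$ and call it *virtual*.

In the second case the pick has law $\nu_1$ and is independent of the remaining points. Those in $\Pi$ are mixed Poisson with $\Theta=(k-\mathrm{Exp}(1))_+$, and $\mathrm Ee^{-\Theta}=(1+k)e^{-k}$. Lemma 5 reduces them to $\mathrm{Poi}((k-\log(1+k))\nu_1)$.

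In both cases the intensity lost from $\Lambda'$ is at most $(3+\log(1+w))\nu_1\le3(\log w)\nu$. We thin further, so that the intensity is exactly $\Lambda-\bar\zeta\nu$. The pick has overall law $(\nu_1+\nu_2)/2=\nu$.

Thus the pick and $\zeta$ are independent, and their laws do not depend on the variables of the other open clusters. The invariant is preserved. Note that after a virtual pick, $Z$ has no point in $\Pi$.

*Step 3: closing a cluster.* After each pick, treat the clusters that close one at a time. Dropping the index again, split $Z$ into parts with intensities
$$\Lambda-(\bar\zeta-\zeta)\nu\qquad\text{and}\qquad(\bar\zeta-\zeta)\nu .$$
The first intensity does not involve $\zeta$. Hence the two parts remain independent when we stop conditioning on $\zeta$.

In the second part, discard the points that are not live. Let $\beta$ be the $\nu$-mass of the live edges. Then $\beta\le1-\varphi$, where $\varphi=s_K/(16w)\le1/4$. If $\beta>0$, apply Lemma 5 to the live points of the second part. The resulting charge on the live edges is $(\beta w)^{-1}\log\mathrm Ee^{\beta\zeta}$, which increases with $\beta$. Furthermore,
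$$\mathrm Ee^{(1-\varphi)\zeta}\le\varphi^{-1}+w^3e^{-\varphi D}=\varphi^{-1}+D^{12}e^{-\varphi D}\le C\varphi^{-12}.$$
The charge is therefore at most $C/(\varphi w)=16C/s_K$, as announced in Step 1.

*Step 4: conclusion.* At the end no edge is live, so all served clusters are closed by (5). Given the picks, $Z$ is Poisson with intensity at least $p/2$. Thinning it to intensity $p/2$ gives $Y$ and proves statement 1.

Suppose that the pick of $K$ is virtual. Then $\sigma_K$ is orthogonal to all earlier picks. It is also orthogonal to all later non-virtual picks and to all points of $Y$, because these are taken from $Z$. The vectors $\sigma_K$ of the virtual picks are linearly independent, since their inner products with the virtual picks form a triangular matrix with nonzero diagonal. By counting dimensions, their orthogonal complement is exactly the span of the non-virtual picks. This proves statement 2. ∎

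### D. Rerouting the sampling error

We return to the setting of Definition 1.

**Theorem 1 (Rerouting).** Suppose that $\rho\le\rho_0$, a universal constant in $(0,1]$. On an enlarged probability space there are random linear maps $\mathcal A:\mathbb R^{\mathcal E}\to\mathbb R^G$ and $Q:\mathbb R^n\to\mathbb R^n$ such that, for all $\theta\in\mathbb R^{\mathcal E}$,
$$\sum_f(p_f-\eta_f)\theta_fb_f=\sum_{f\in G}(\mathcal A\theta)_fb_f+Q\sum_fp_f\theta_fb_f. \tag{7}$$
For every deterministic $\theta$ and every $i$,
$$\mathrm E|\mathcal A\theta|^2\le C\rho\sum_fp_f\theta_f^2,\qquad \mathrm E\|Q\delta_i\|_1\le Ce^{-c/\rho}. \tag{8}$$

*Proof.* By Remark 2, we may work in a grounded network with $R=4\rho$. Assign each edge of $G$ to $G_1$ or $G_2$ by a fair coin. It suffices to prove the statement with $p_f/2-\mathbf 1_{G_1}(f)$ in place of $p_f-\eta_f$, and then to add the analogous identity for $G_2$.

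We can realize $G=G_1\cup G'$, where $G'$ is independent of $G_1$ and has edge probabilities $p_f/(2-p_f)\ge1-e^{-p_f/2}$. Thus $G$ contains the support of some $Z_0\sim\mathrm{Poi}(p/2)$ independent of $G_1$. Apply Proposition 2 with weights $p/2$, and split the resulting $Y$ into $Y_1,Y_2\sim\mathrm{Poi}(p/8)$. Then $G_1,T,Y_1,Y_2$ are independent.

Let $(z_e)_{e\in T}$ be the basis dual to $(b_e)_{e\in T}$. Define
$$V=\{e\in T:e\notin Z_0\},\qquad B=\{e\in T:z_e^\top b_f=0\text{ for all }f\in Y_1\},$$
$$N=\{f\in\mathcal E:z_e^\top b_f\ne0\text{ for some }e\in B\}.$$
By Proposition 2, $z_e^\top b_f=0$ for $e\in V$ and $f\in Y$. In particular, $V\subseteq B$.

By Remark 1, $z_e$ is a $\{0,\pm1\}$-vector divided by 1 or 2. So its nonzero inner products with elementary vectors have modulus at least $1/2$. Also, (4) gives $w(e):=p(\{f:z_e^\top b_f\ne0\})\ge1/(4R)$.

Fix $T$, an elementary $b$, and an auxiliary $Y'\sim\mathrm{Poi}(p/16)$. With probability $\exp(-w(e)/16)$, all points of $Y'$ are orthogonal to $z_e$. In that case, every representation of $b$ on $T$ and $Y'$ gives $b_e$ the coefficient $z_e^\top b$. By (3) and Proposition 1,
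$$\sum_{e\in T}\exp(-w(e)/16)\,(z_e^\top b)^2\le CR.$$
Since $\Pr(e\in B\mid T)=\exp(-w(e)/8)$, we obtain
$$\mathrm E\sum_{e\in B}(z_e^\top b)^2\le CR\exp\Big(-\frac1{64R}\Big). \tag{9}$$
Taking $b=b_f$ shows that $\Pr(f\in N)\le CR$. Taking $b=\delta_i$ proves the second bound in (8) for
$$Q=\tfrac12\sum_{e\in V}b_ez_e^\top .$$

Now set
$$h=\sum_fp_f\theta_fb_f,\qquad r=\frac h2-\sum_{f\in G_1\setminus N}\theta_fb_f .$$
Given $(T,Y_1)$, the vector $r$ has mean $\frac12\sum_{f\in N}p_f\theta_fb_f$, and its fluctuation is a sum of independent centered terms. By (3) and (4),
$$\mathrm E\,r^\top L^{-1}r\le\sum_fp_f\theta_f^2\Big(\tfrac14\Pr(f\in N)+2R\Big)\le CR\sum_fp_f\theta_f^2 .$$

Represent $r$ on the edges of $T$ and of $Y_2$ with coefficients of least Euclidean norm. Since $Y_2$ is independent of $(T,r)$, Proposition 1 bounds the expected squared norm by $24\,\mathrm E\,r^\top L^{-1}r$.

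For $e\in V$, the coefficient of $b_e$ must be $z_e^\top r=z_e^\top h/2$. These terms add up to $Qh$, and all other edges used belong to $G$. Define $\mathcal A\theta$ by summing their coefficients and adding $-\theta_f$ on each $f\in G_1\cap N$. This gives the required identity. The added term has expected squared norm $\frac12\sum_fp_f\theta_f^2\Pr(f\in N)$, which proves the first bound in (8). ∎

## IV. Bounds on the approximation errors

We can now prove the main result. The first term in (7) is absorbed by dissipation on the sampled graph. The second becomes a time derivative, which we control by averaging.

**Theorem 2 (Uniform error estimate).** For every $P$ as in Definition 1 and every $g\in\mathbb R^n$, the solutions of (2) satisfy
$$\mathrm E\sup_{t\ge0}|u(t)-\bar u(t)|^2\le C\rho\,|g|^2+Ce^{-c/\rho}\,n\|g\|_\infty^2 .$$
In particular, (1) holds.

*Proof.* Let $\xi=u-\bar u$. Since $|\xi|\le2|g|$, we may assume $\rho\le\rho_0$. Apply Theorem 1 with $\theta_f(t)=b_f^\top\bar u(t)$. Then $\xi=\xi_1+\xi_2$, where both terms vanish at time zero and
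$$\dot\xi_1=-L_G\xi_1+\sum_{f\in G}(\mathcal A\theta)_fb_f,\qquad\dot\xi_2=-L_G\xi_2-Q\dot{\bar u}.$$

For the first term,
$$\frac12\frac{d}{dt}|\xi_1|^2=\sum_{f\in G}\Big((\mathcal A\theta)_f\,b_f^\top\xi_1-(b_f^\top\xi_1)^2\Big)\le\frac14|\mathcal A\theta|^2 .$$
As $\int_0^\infty\bar u^\top L\bar u\,dt\le|g|^2/2$, (8) yields
$$\mathrm E\sup_t|\xi_1(t)|^2\le C\rho|g|^2. \tag{10}$$

For the second term, let $\Omega=\sum_i\|Q\delta_i\|_1$, so that $\mathrm E\Omega\le Cne^{-c/\rho}$. The integral $\Xi(t)=\int_0^t\xi_2(s)\,ds$ solves
$$\dot\Xi=-L_G\Xi+Q(g-\bar u).$$
Contraction in $\|\cdot\|_1$ gives $\|\Xi(t)\|_1\le2t\,\Omega\|g\|_\infty$.

Fix $t>0$ and let $\langle\cdot\rangle$ denote the time average over $[t,(1+\sqrt\rho)t]$. Then
$$\|\langle\xi_2\rangle\|_1\le6\Omega\|g\|_\infty/\sqrt\rho,\qquad\|\langle\xi\rangle\|_\infty\le2\|g\|_\infty .$$
From $|\langle\xi\rangle|^2=\langle\xi\rangle^\top\langle\xi_1\rangle+\langle\xi\rangle^\top\langle\xi_2\rangle$ we deduce
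$$|\langle\xi\rangle|^2\le|\langle\xi_1\rangle|^2+24\,\Omega\|g\|_\infty^2/\sqrt\rho .$$
The spectral theorem gives $|\dot\xi(s)|\le2|g|/(es)$, so $|\xi(t)-\langle\xi\rangle|\le\sqrt\rho\,|g|$. For every realization we therefore have
$$\sup_t|\xi(t)|^2\le2\rho|g|^2+2\sup_t|\xi_1(t)|^2+48\,\Omega\|g\|_\infty^2/\sqrt\rho .$$
Take expectations, use (10), and decrease $c$ to absorb the factor $\rho^{-1/2}$. ∎

Theorem 1 allows arbitrary flows, so it also applies to nonlinear interactions.

**Theorem 3 (Nonlinear interactions).** Let $\phi:\mathbb R\to\mathbb R$ be odd, with all difference quotients in $[1,\Gamma]$. Consider
$$\dot u=-\sum_{f\in G}\phi(b_f^\top u)\,b_f,\qquad\dot{\bar u}=-\sum_fp_f\,\phi(b_f^\top\bar u)\,b_f,\qquad u(0)=\bar u(0)=g .$$
Then
$$\mathrm E\sup_{t\ge0}\frac1n|u(t)-\bar u(t)|^2\le C\Big(\Gamma\rho+e^{-c/\rho}\sqrt{\log(\Gamma n)}\Big)\|g\|_\infty^2 .$$

*Proof.* Both systems are opposing dynamics whose edge weights are multiplied by time-dependent factors in $[1,\Gamma]$. Hence their solutions are bounded entrywise by $\|g\|_\infty$, and we may assume $\rho\le\rho_0$. With $\xi=u-\bar u$ and $\theta_f=\phi(b_f^\top\bar u)$, identity (7) and the lower bound on the difference quotients give
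$$\frac12\frac d{dt}|\xi|^2\le\frac14|\mathcal A\theta|^2+2\|g\|_\infty\|Q\dot{\bar u}\|_1 .$$
Moreover, $\sum_fp_f\theta_f^2\le-\Gamma\,\bar u^\top\dot{\bar u}$, whose integral is at most $\Gamma|g|^2/2$. By (8), it remains to prove
$$\int_0^\infty|\dot{\bar u}|\,dt\le C|g|\sqrt{\log(\Gamma n)}. \tag{11}$$

The nonzero eigenvalues of $L$ lie in $[1/n,2n]$, because $\operatorname{tr}L^\dagger\le n$. Hence $|\dot{\bar u}(t)|\le2\Gamma n|g|e^{-t/n}$. The times outside $[1/(2\Gamma n),\,2\Gamma n^3]$ thus contribute at most $2|g|$ to (11).

The energy $U=\sum_fp_f\int_0^{b_f^\top\bar u}\phi(a)\,da$ satisfies $\dot U=-|\dot{\bar u}|^2$ and $0\le U\le-\bar u^\top\dot{\bar u}$. Integration by parts gives $\int_0^\infty t|\dot{\bar u}|^2dt\le|g|^2/2$. Cauchy–Schwarz on the remaining interval proves (11). ∎

## V. Convergence of solutions for graphs sampled from a graphon

Let $W:[0,1]^2\to[-1,1]$ be symmetric and measurable, with integral operator $T_W$ and absolute degree $d(x)=\int_0^1|W(x,y)|\,dy$. The opposing graphon dynamics of [1] has solution $e^{-t\mathcal L}g$, where $\mathcal L=d-T_W$.

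Let $X_1,\dots,X_n$ be the order statistics of the first $n$ terms of an i.i.d. uniform sequence. For a function $h$, let $h_n$ equal $h(X_i)$ on $(\frac{i-1}n,\frac in]$. Take $P_{ij}=\varepsilon_nW(X_i,X_j)$ for $i\ne j$, with $\varepsilon_n\in(0,1]$. Identifying vectors with step functions, put
$$u_n(t)=\exp\big(-tL_G/(n\varepsilon_n)\big)\,g_n .$$

**Theorem 4 (Convergence for all times).** Suppose that $\operatorname{ess\,inf}d>0$, $g\in L^\infty$ and $n\varepsilon_n\to\infty$. Then $\rho=O(1/(n\varepsilon_n))$ almost surely, and
$$\sup_{t\ge0}\|u_n(t)-e^{-t\mathcal L}g\|_{L^2}\to0\quad\text{in probability.}$$

*Proof.* We use two sampling facts. The step kernel $\bar W_n$ with entries $P_{ij}/\varepsilon_n$ converges to $W$ in $L^1$ almost surely [20, Thm. 2.14(a)]. For each $h\in L^2$, $h_n\to h$ in $L^2$ almost surely [1, Sect. IV-D].

Let $d_n$ and $\mathcal L_n$ be the degree and the Laplacian of $\bar W_n$. On step functions, $\mathcal L_n$ acts as $L/(n\varepsilon_n)$. Almost surely, $T_{\bar W_n}\to T_W$ in norm and $d_n\to d$ boundedly in measure, so $\mathcal L_n\to\mathcal L$ strongly. By Hoeffding's inequality and Borel–Cantelli, $d_n\ge\frac12\operatorname{ess\,inf}d$ for large $n$.

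The kernel of $\mathcal L$ is finite-dimensional, since multiplication by $d$ is invertible and $T_W$ is compact. Each $h$ in this kernel satisfies $h(x)=\operatorname{sign}(W(x,y))h(y)$ almost everywhere on $\{W\ne0\}$. Working with a basis, we find that almost surely $\mathcal L_nh_n=0$ and $h_n\to h$ for all such $h$.

Suppose that, along a subsequence, $\mathcal L_n$ has unit eigenfunctions $\psi^{(n)}$ with positive eigenvalues $\lambda_n\to0$. Then $\psi^{(n)}=(d_n-\lambda_n)^{-1}T_{\bar W_n}\psi^{(n)}$. By compactness, a further subsequence converges to a unit vector $h\in\ker\mathcal L$. This contradicts $\psi^{(n)}\perp h_n$. The positive eigenvalues are therefore bounded away from zero, which proves the estimate on $\rho$.

Theorem 2, applied conditionally on the latent variables, now shows that $\sup_t\|u_n(t)-e^{-t\mathcal L_n}g_n\|_{L^2}\to0$ in probability.

Finally, strong convergence gives $e^{-t\mathcal L_n}g_n\to e^{-t\mathcal L}g$ uniformly on every interval $[0,\tau]$. Write $g=h+g'$ with $h\in\ker\mathcal L$ and $g'\perp\ker\mathcal L$. For $t\ge\tau$, the distance between these two solutions is at most
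$$\|h_n-h\|_{L^2}+\|e^{-\tau\mathcal L_n}g_n'\|_{L^2}+\|e^{-\tau\mathcal L}g'\|_{L^2}.$$
As $n\to\infty$ this tends to $2\|e^{-\tau\mathcal L}g'\|_{L^2}$, which vanishes as $\tau\to\infty$. ∎

## VI. Discussion

Compared with [1], Theorem 2 dispenses with the finite horizon, the logarithmic degree condition, and the limiting graphon. It does not contain the convergence theorem of [1], which is almost sure, needs no lower bound on the graphon degree, and includes the repelling model. No analogue of (1) can hold for that model. A sample may contain an isolated negative edge, whose endpoints move apart forever even when the expected dynamics is bounded.

Diverging degrees are known to suffice in other settings: on bounded intervals in [5], and for a community model with external signals in [7]. The uniform estimates of [6] rely on dissipativity. Here there is no external signal and no prescribed decay rate. We are not aware of a published estimate like (1), even for classical consensus dynamics with positive signs.

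Matrix concentration [9], [10] gives $(1-\delta)L\preceq L_G\preceq(1+\delta)L$ with high probability when $Cr\log n\le\delta^2<1$. Here $r=\max_fb_f^\top L^\dagger b_f\le4\rho$. This is the stronger tool when $r\log n$ is small compared with $\rho$, so a small $\rho$ is sufficient but not necessary for a good approximation. However, such an inequality forces $\ker L_G=\ker L$. It fails as soon as sampling isolates one node, whereas Theorem 2 remains applicable.

The percolation theorems of [11] and [12] derive connectivity from uniform transience and from weighted isoperimetry, respectively. The papers [13] and [14] prove transience of clusters in transient transitive graphs. These results do not estimate the error between trajectories, for which we need the quantitative rerouting of Theorem 1.

## VII. Examples

All signs in this section are positive.

**Example 1 (The order $\rho$ is optimal).** Let $P_{ij}=k/n$, with $k$ large and $n\ge20k$. Then $\rho=(n-1)/(nk)$. Averaging $|u(t)-\bar u(t)|^2$ over $g\in\{\pm1\}^n$ gives the squared Frobenius norm of $e^{-tL_G}-e^{-tL}$.

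Take $t=1/k$. The off-diagonal entries of $e^{-tL}$ are at most $1/n$. If $\{i,j\}\in G$ and both degrees are at most $2k$, the one-jump paths of the random walk give $(e^{-tL_G})_{ij}\ge e^{-2}/k$. The expected number of such edges is at least $cnk$. Hence, for some $g\in\{\pm1\}^n$, the left side of (1) is at least $c\rho$. □

**Example 2 (Local quantities do not suffice).** Arrange $2\ell$ groups of $k$ nodes in a line, and join nodes of consecutive groups with probability $1/2$. All expected degrees are at least $k/2$, and $r\le4/k$. Let $g=1$ on the first half and $g=-1$ on the second, so that $\bar u(t)\to0$.

Each junction is empty with probability $2^{-k^2}$, independently. For fixed $k$ and $\ell\to\infty$, all but a vanishing fraction of the nodes lie in components where $g$ is constant, and these nodes never move. The left side of (1) is then at least $1-o(1)$. Thus $\rho$ cannot be replaced by $r$ or by the inverse of the minimum expected degree. □

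**Example 3 (A network with slow modes).** Place the groups at the sites of the torus $(\mathbb Z/\ell\mathbb Z)^3$, $\ell\ge3$, and join nodes of neighboring groups with probability $1/2$. Let $\Delta$ be the Laplacian of the torus. Then $L$ acts as $k\Delta/2$ on vectors that are constant on groups, and as $3k$ on their orthogonal complement. Therefore
$$\rho\le\frac1{3k}+\frac2{k^2}(\Delta^\dagger)_{00}\le\frac Ck,$$
since the Green function of the three-dimensional torus is bounded uniformly in $\ell$. The left side of (1) is at most $C\|g\|_\infty^2/k$ for every $\ell$. Yet, for fixed $k$ and $\ell\to\infty$, the spectral gap vanishes and the sample has isolated nodes with probability tending to one. □

## VIII. Conclusion

For opposing dynamics on undirected graphs with independent edges, one resistance parameter of the expected graph bounds the mean squared approximation error over the entire evolution. The bound does not depend on the population size and has optimal order in that parameter. We have not optimized the universal constants, and our proof gives very large values. It remains open whether the factor $\sqrt{\log n}$ can be removed for nonlinear interactions, and whether a comparable estimate holds for directed networks.

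## References

[1] R. Prisant, F. Garin, P. Frasca, "Opinion dynamics on signed graphs and graphons," arXiv:2505.04472, 2025.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] G. Shi, C. Altafini, J. S. Baras, "Dynamics over signed networks," *SIAM Rev.*, vol. 61, 2019.

[4] G. S. Medvedev, "The continuum limit of the Kuramoto model on sparse random graphs," *Commun. Math. Sci.*, vol. 17, 2019.

[5] R. I. Oliveira, G. H. Reis, "Interacting diffusions on random graphs with diverging average degrees: hydrodynamics and large deviations," *J. Stat. Phys.*, vol. 176, 2019.

[6] E. Bayraktar, R. Wu, "Stationarity and uniform in time convergence for the graphon particle system," *Stochastic Process. Appl.*, vol. 150, 2022.

[7] P. Andreou, M. Olvera-Cravioto, "Opinion dynamics on non-sparse networks with community structure," arXiv:2401.04598, 2024.

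[8] Y. Xing, A. Bizyaeva, K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

[9] D. A. Spielman, N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[11] P. Easo, F. Severo, V. Tassion, "Counting minimal cutsets and $p_c<1$," *Forum Math. Pi*, 2025.

[12] I. Hartarsky, F. Severo, A. Teixeira, "Weighted isoperimetry implies percolation," arXiv:2609.07768, 2026.

[13] T. Hutchcroft, "Transience and anchored isoperimetric dimension of supercritical percolation clusters," arXiv:2207.05226, 2022.

[14] S. Diskin, P. Easo, R. R. Radhakrishnan, B. Sudakov, V. Tassion, "Supercritical sharpness of percolation," arXiv:2603.03257, 2026.

[15] A. A. Ageev, M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

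[16] R. Lyons, J. E. Steif, "Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination," *Duke Math. J.*, vol. 120, 2003.

[17] M. Dereziński, F. Liang, M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," *Proc. NeurIPS*, 2020.

[18] D. R. Karger, "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm," *Proc. SODA*, 1993.

[19] N. Misra, H. Singh, E. J. Harner, "Stochastic comparisons of Poisson and binomial random variables with their mixtures," *Statist. Probab. Lett.*, vol. 65, 2003.

[20] C. Borgs, J. T. Chayes, H. Cohn, Y. Zhao, "An $L^p$ theory of sparse graph convergence I: limits, sparse random graph models, and power law distributions," *Trans. Amer. Math. Soc.*, vol. 372, 2019.
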